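\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathcal S}
\newcommand{\Lt}{\tilde L}
\newcommand{\gb}{\bar\gamma}
\newcommand{\gt}{\tilde\gamma}
\newcommand{\Wh}{\hat W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Late Loss Spikes in Large-Stepsize SGD:\\ Exit Probabilities \& the Sharp Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On separable data, stochastic gradient descent (SGD) with a large constant stepsize oscillates for a while and then enters a stable set of low loss. Unlike gradient descent, it can be thrown out again by noise. When the loss is $D$ times smaller than the stability threshold, the best known bound on the probability that this ever happens is $1/D$ \citep{E26b}. We determine the true order. For the multi-class cross-entropy loss with margin $\gamma<1$, the worst-case exit probability is
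\[
\exp\big(-\tilde\Theta(D^{\chi})\big),\qquad
\chi=\frac{\sqrt{2-\gamma^2}}{\sqrt{2-\gamma^2}-\gamma}>1,
\]
and for $\gamma\ge1$ it is zero. The upper bound depends only on $D$ and $\gamma$. For every binary dataset we also identify, by a geometric formula, the exact exponent along the actual SGD trajectory. Super-exponential decay persists for two-layer networks of any width. Our tools further show that the accelerated $\mathcal O(T^{-2})$ rate of large-stepsize SGD holds in expectation and with failure probability $e^{-\Omega(T)}$.
\end{abstract}

\noindent\textbf{Keywords:} Edge of Stability, Loss Spikes, Large Deviations, SGD

\section{Introduction}

Classifiers are commonly trained by the recursion
\[
W_{t+1}=W_t-\eta g_t,\qquad \E[g_t\mid W_t]=\nabla L(W_t),
\]
often with a stepsize far above what the descent lemma allows \citep{Cohen21}. On separable data, full-batch gradient descent (GD) with such a stepsize passes through two phases. It oscillates until the loss is of order $1/\eta$, and from then on the loss decreases monotonically. Taking $\eta$ proportional to the budget $T$ gives a loss of $\tilde{\mathcal O}(T^{-2})$ \citep{Wu24,Cai24}. For GD the transition between the two phases is irreversible.

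For SGD it need not be. \citet{E26a} identified a stable set $\{L\le\Lt\}$ on which the loss decreases in conditional expectation, and observed that noise may push the iterates out of it. \citet{E26b} then showed that a trajectory started at loss $\Lt/D$ ever leaves this set with probability at most $1/D$. This estimate is the key step in their proof of acceleration for SGD. It determines how far the loss must fall before the run can be declared safe.

The estimate is an application of Doob's inequality, and to our knowledge no lower bound accompanies it. It leaves open whether late instability is polynomially rare, exponentially rare, or impossible below some loss level. We therefore ask:
\begin{center}
\textit{How likely is it that SGD, once stable, ever becomes unstable again?}
\end{center}

A natural guess is $e^{-\Theta(D)}$, because the reciprocal of the loss resembles a random walk with positive drift. This guess is a valid upper bound, but it is not the answer. A random walk can go from $D$ to $1$ in $\mathcal O(D)$ steps. SGD cannot, whatever the order of the samples: it forgets more slowly than it learns, by a power of $D$ that the margin determines.

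\paragraph{Our contributions.}
\begin{enumerate}
\item \textbf{The sharp exit exponent.} For linear predictors the exit probability is at most $\exp(1-\max\{D,c_\gamma D^\chi\})$. This holds for every stepsize, batch size, sample size, dimension and number of classes. Planar binary data match the bound up to a polylogarithmic factor in the exponent.

\item \textbf{An exact exponent for every binary dataset.} Given the first $t$ steps, the probability of a later exit is almost surely $\exp(-t^{\chi(X)+o(1)})$. The number $\chi(X)$ solves a deterministic problem about half-spaces. It does not depend on the stepsize, the batch size or the initialization.

\item \textbf{Two-layer networks.} Under the derivative condition of earlier work, the exit probability is again super-exponentially small, uniformly in the width. The exponent in our bound tends to $\chi$ as the activation becomes linear. Near-homogeneity is not needed.

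\item \textbf{Acceleration in expectation.} For both models we prove the $\mathcal O(T^{-2})$ rate in expectation and with failure probability $e^{-\Omega(T)}$. The previous bound at confidence $1-\delta$ scales as $\delta^{-3}T^{-2}$.
\end{enumerate}

\section{Problem Setup \& Assumptions}

The data are pairs $(x_i,y_i)\in\R^d\times[K]$, $i\in[n]$, with $\|x_i\|\le1$. For a predictor $f(x;W)\in\R^K$ the training loss is
\[
L(W)=\frac1n\sum_{i=1}^n\ell_i(W),\qquad
\ell_i(W)=\ln\sum_{j=1}^Ke^{f(x_i;W)_j}-f(x_i;W)_{y_i}.
\]
Until Section~\ref{sec:nn} the predictor is linear: $f(x;W)=W^\top x$ with $W\in\R^{d\times K}$. Matrix norms and inner products are Frobenius. At each step a batch $\mathcal B_t$ of $b\ge1$ indices is drawn independently and uniformly with replacement, and
\begin{equation}\tag{SGD}
W_{t+1}=W_t-\eta g_t,\qquad g_t=\frac1b\sum_{i\in\mathcal B_t}\nabla\ell_i(W_t).
\end{equation}

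\begin{assumption}[Separable data]\label{as:sep}
There are $\gamma>0$ and $W_*\in\R^{d\times K}$ with $\|W_*\|=1$ such that $(W_*^\top x_i)_{y_i}-(W_*^\top x_i)_j\ge\gamma$ for all $i$ and all $j\ne y_i$.
\end{assumption}

In this normalization $\gamma\le\sqrt2$. We write $C_\gamma$ for constants that depend only on $\gamma$.

\section{Prior State of the Art}

We use the stable set of \citet{E26a,E26b} without change:
\begin{equation}\label{eq:S}
\St=\{W:L(W)\le\Lt\},\qquad
\Lt=\min\Big\{\frac1{\eta M},\frac1n\Big\},\qquad
M=\max\Big\{16\Big(1+\frac{2n}{b\min\{\gamma^2,1\}}\Big),\sqrt2\,n\Big\}.
\end{equation}
Define the \emph{depth}, the \emph{exit time} and, for $W\in\St$, the \emph{exit probability} by
\[
D(W)=\frac{\Lt}{L(W)},\qquad
\sigma=\inf\{t\ge0:W_t\notin\St\},\qquad
p(W)=\mathbb P(\sigma<\infty\mid W_0=W).
\]
By the Markov property, $p(W_t)$ is the conditional probability of an exit after time $t$.

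\citet{E26a} bound the probability of an exit in a single step. The only bound over an infinite horizon that we know is the following.

\begin{theorem}[\citealp{E26b}, Theorem 4.1 with its proof, and Corollary 4.2]\label{thm:prior}
Let Assumption~\ref{as:sep} hold and fix $\delta\in(0,1)$.
\begin{enumerate}
\item Every $W\in\St$ satisfies $p(W)\le1/D(W)$.
\item If $W_0=0$, $\eta=cT$ with $c\le c_0=\Theta(\gamma^2\delta^2/M)$, and $T$ is large enough, then with probability at least $1-\delta$ we have $L(W_T)=\mathcal O(1/(\delta\gamma^2cT^2))$.
\end{enumerate}
\end{theorem}

Their \emph{lower-level set}, from which stability is permanent with confidence $1-\delta$, thus has depth of order $1/\delta$. They prove the same statements for two-layer networks.

\section{Stability Guarantees}

For $\gamma<1$ define
\[
\rho=\frac{\sqrt{2-\gamma^2}}{\gamma}-1>0,\qquad
\chi=1+\frac1\rho=\frac{\sqrt{2-\gamma^2}}{\sqrt{2-\gamma^2}-\gamma}.
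\]
For $\gamma\ge1$ set $\rho=0$. The exponent $\chi$ equals $1+\gamma/\sqrt2+\mathcal O(\gamma^2)$ for small margins and tends to infinity as $\gamma\to1$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{as:sep} hold, let $\eta>0$ and $b\ge1$, and let $W_0\in\St$ have depth $D$. If $\gamma\ge1$, then $p(W_0)=0$. If $\gamma<1$, then the following hold.
\begin{enumerate}
\item For every sequence of batches and every $t\le\sigma$,
\[
L(W_t)\le e^4\big(1+\sqrt2\,t/D\big)^{\rho}L(W_0).
\]
\item With $c_\gamma=\gamma^2e^{-4/\rho}/100$,
\[
p(W_0)\le\exp\big(1-\max\{D,\;c_\gamma D^{\chi}\}\big).
\]
\end{enumerate}
\end{theorem}

The first part involves no randomness. It shows that an adversary who chooses the batches needs $\Omega(D^\chi)$ steps to force an exit. The second part improves Theorem~\ref{thm:prior} at every depth $D>1$, since $e^{1-D}<1/D$. The super-exponential term takes over at $D=e^4(100/\gamma^2)^{\rho}$, which is large when the margin is small. Its exponent cannot be improved.

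\begin{theorem}[Lower bound]\label{thm:lower}
Let $\gamma\in(0,1)$, $\eta\ge1$, $b\ge1$ and $D\ge22$. There are a dataset with $K=d=2$, margin $\gamma$ and $n=\lceil\ln D\rceil+1$ samples, and a point $W_0$ of depth $D$, such that
\[
p(W_0)\ge\exp\big(-C_\gamma\,b\,D^{\chi}(\ln D)^{\chi+2}\big).
\]
\end{theorem}

The sample order in this construction does not simply repeat one example. It runs through examples whose directions turn gradually, and never shows the one whose loss explodes.

These two theorems describe the worst case over datasets and starting points. For binary data we can also describe each dataset along its own trajectory. Let $K=2$ and $\xi_i=x_i(e_{y_i}-e_{3-y_i})^\top$, so that $\ip{\xi_i}{W}$ is the margin of sample $i$. Let
\[
\Wh=\arg\min\{\|W\|:\ip{\xi_i}{W}\ge1\text{ for all }i\}
\]
be the hard-margin solution.

\begin{definition}[Exit exponent of a dataset]\label{def:chi}
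A \emph{path of level $q$} is a finite sequence $V_0=\Wh,V_1,\dots,V_N$ such that, for $1\le k\le N$,
\[
V_k=V_{k-1}+s_k\xi_{i_k},\qquad s_k>0,\qquad \ip{\xi_{i_k}}{V_k}\le q.
\]
It is \emph{destabilizing} if $\ip{\xi_j}{V_N}<0$ for some $j$. For a dataset $X$, let $\chi(X)$ be the infimum of the levels of destabilizing paths, with $\inf\emptyset=\infty$.
\end{definition}

In words, one may push along any sample until its margin reaches $q$, and the aim is to misclassify some sample.

\begin{theorem}[Exact exponent along the trajectory]\label{thm:instance}
Let $K=2$ and let Assumption~\ref{as:sep} hold. Fix any $\eta>0$, $b\ge1$ and $W_0$.
\begin{enumerate}
\item Almost surely, $W_t\in\St$ for all large $t$, $D(W_t)=t^{1+o(1)}$, and
\[
\lim_{t\to\infty}\frac{\ln\ln\big(1/p(W_t)\big)}{\ln t}=\chi(X),
\]
where the ratio is read as $\infty$ when $p(W_t)=0$.
\item $\chi(X)$ is finite if and only if $\ip{\xi_i}{\xi_j}<0$ for some $i,j$.
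\item For $\gamma<1$ and $n\ge2$, the infimum of $\chi(X)$ over datasets with $n$ samples and margin $\gamma$ lies in $[\chi,\ \chi+C_\gamma/n]$.
\end{enumerate}
\end{theorem}

A single obtuse pair therefore keeps a return to instability possible at all times. We can now say how deep the lower-level set must be.

\begin{corollary}[Optimal lower-level set]\label{cor:level}
Let Assumption~\ref{as:sep} hold with $\gamma<1$, let $\delta\in(0,1)$, and let $\tau_D=\inf\{t:D(W_t)\ge D\}$. Put $\Lambda=\ln(e/\delta)$. If
\[
D\ge\min\{\Lambda,(\Lambda/c_\gamma)^{1/\chi}\},
\]
then with probability at least $1-\delta$ we have $W_t\in\St$ for all $t\ge\tau_D$.

Conversely, for every $\varepsilon>0$ there is a planar binary dataset of margin $\gamma$ with the following property. For any fixed $\eta,b,W_0$ and all large $D$, an exit after $\tau_D$ has probability at least $\exp(-D^{\chi+\varepsilon})$.
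\end{corollary}

So the required depth is $(\ln(1/\delta))^{1/\chi}$ in place of $1/\delta$, and the power $1/\chi$ is optimal. The supermartingale behind Theorem~\ref{thm:upper} also extends to the unstable phase, where it removes $\delta$ from the accelerated rate.

\begin{theorem}[Acceleration in expectation]\label{thm:acc}
Let Assumption~\ref{as:sep} hold. Fix $W_0$ and $0<c\le\gamma^2/(7000M)$. For all large $T$, SGD with $\eta=cT$ satisfies
\[
\mathbb P\Big(L(W_T)>\frac{20}{\gamma^2cT^2}\Big)\le\exp\Big(-\frac{\gamma^2T}{40M}\Big),
\qquad
\E L(W_T)\le\frac{21}{\gamma^2cT^2}.
\]
\end{theorem}

The expected final loss is the quantity plotted in the experiments of \citet{E26b}. Theorem~\ref{thm:prior} does not control it.

\section{Exit Probabilities in Two-Layer Neural Networks}\label{sec:nn}

The proof of Theorem~\ref{thm:upper} uses that margins are linear in the weights. In a network the gradient of a margin changes along the trajectory, and an unlucky sample order might exploit this to raise the loss faster. We show that the exit probability remains super-exponentially small.

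As in \citet{E26b}, let
\[
f(x;W)=\frac1m\sum_{l=1}^ma_l\,\phi(x^\top W^{(l)}),
\]
with fixed signs $a_l\in\{\pm1\}$ and trainable $W^{(l)}\in\R^{d\times K}$. SGD is run with stepsize $m\eta$.

\begin{assumption}[Activation]\label{as:act}
The function $\phi$ is differentiable, $\phi'$ is $\tilde\beta$-Lipschitz with $\tilde\beta\ge0$, and $\alpha\le\phi'\le1$ for some $\alpha\in(\frac1{1+\gamma},1)$.
\end{assumption}

The effective margin $\gt=\alpha\gamma-(1-\alpha)$ is then positive. In this section $\St$, $D$, $\sigma$ and $p$ refer to the threshold
\[
\Lt=\min\Big\{\frac1{\eta M},\,l_0\Big\},\qquad
M=\max\Big\{16(1+\tilde\beta)\Big(1+\frac{2n}{b\min\{\gt^2,1\}}\Big),\sqrt2\,n\Big\},
\]
where $l_0\in(0,1/n]$ is any fixed number. \citet{E26b} also assume $|\phi(z)-z\phi'(z)|\le\kappa$ and take $l_0=1/(2ne^{\kappa+2})$, so their setting is a special case. Put
\[
k_0=1+\frac{\sqrt2(1-\alpha)}{\gt},\qquad
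\Gamma=\frac{2(1+k_0)e^{k_0}}{\gt},\qquad
\tilde\rho=\min\Big\{\sqrt2\,\Gamma,\ \rho+\frac{2(1+\rho)(1-\alpha)\Gamma}{\gt}\Big\}.
\]

\begin{theorem}\label{thm:nn}
Let Assumptions~\ref{as:sep} and~\ref{as:act} hold, let $\eta>0$ and $b\ge1$, and let $W_0\in\St$ have depth $D$. Then
\[
p(W_0)\le\exp\big(1-\max\{D,\;\tilde c\,D^{1+1/\tilde\rho}\}\big),
\qquad \tilde c=\gt^2e^{-8-4/\tilde\rho}/100 .
\]
\end{theorem}

The bound depends only on $D$, $\gamma$ and $\alpha$. If $1-\alpha\le\gt$, its exponent is at least $1+\gt/110$. For $\gamma<1$ the exponent tends to $\chi$ as $\alpha\to1$. No exponent above $\chi$ can hold for the whole class, since $\phi(z)=z$ reproduces the linear dynamics.

\begin{theorem}\label{thm:nnacc}
Let Assumptions~\ref{as:sep} and~\ref{as:act} hold. Fix $W_0$ and $0<c\le\gt/(640M\Gamma)$. For all large $T$, the network trained with $\eta=cT$ satisfies both bounds of Theorem~\ref{thm:acc}, with $\gt$ in place of $\gamma$.
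\end{theorem}

\section{Conclusion}

We determined how likely large-stepsize SGD is to become unstable again after it has stabilized. The probability is exponentially small in the time an adversary would need to force an exit. That time is a superlinear power of the depth, which we computed in the worst case and characterized for every binary dataset. We have not closed the polylogarithmic gap between Theorems~\ref{thm:upper} and~\ref{thm:lower}. The exponent of an individual dataset with $K\ge3$, and the exact exponent for networks at fixed $\alpha<1$, also remain open.

\appendix

\section{Proof Roadmap}

The argument has a probabilistic half and a deterministic half.

The probabilistic half is Lemmas~\ref{lem:step} and~\ref{lem:exit}. An exponential supermartingale shows that exits which take long are exponentially unlikely. Time is measured both in steps and by a weighted clock $Q_t$. The weighted clock removes the dependence on $n$, $b$ and $\eta$.

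The deterministic half shows that every exit takes long. Lemma~\ref{lem:cone} gives the sharp power $\rho$ for linear predictors. Lemma~\ref{lem:disp} is cruder, but it covers networks and unstable steps.

Together the two halves give Theorems~\ref{thm:upper} and~\ref{thm:nn}. The lower bounds exhibit one short exit sequence. Lemma~\ref{lem:global} extends the supermartingale outside $\St$ and gives the accelerated rates.

\section{Additional Related Work}

\paragraph{Large stepsizes on separable data.}
\citet{CL}, \citet{GL} and \citet{WWT} sharpen the time that GD needs to enter the stable phase, and so improve on the $T^{-2}$ rate for GD. \citet{Kale} obtain stretched-exponential rates for SGD with loss-adaptive stepsizes. They also use the smoothness of $\ln L$, as we do. These works do not address exits of constant-stepsize SGD.

\paragraph{Tails and spikes of SGD.}
\citet{GH} study the probability of large spikes by large-deviation methods in a different model. \citet{Armacki} and \citet{Galli} bound tails of the optimization error under general assumptions. Our super-exponential rate comes from the geometry of separable data.

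\paragraph{Techniques.}
Inequality~\eqref{eq:fejer} is a form of the comparator argument of \citet{JT} and \citet{Wu24}. The paths of Definition~\ref{def:chi} are runs of the relaxation method \citep{Agmon,MS}. The last claim of Lemma~\ref{lem:disp} is the perceptron argument \citep{Novikoff}. Projections onto slowly turning lines rotate a vector with little loss of norm. This fact is classical \citep{AV}, and \citet{Evron22,Evron23} use it to construct task orders that cause forgetting in continual learning. Our lower bound adapts it to a margin constraint. Finally, $W_t/\ln t\to\Wh$ is known for small stepsizes \citep{Soudry,Nacson}. We include a short proof because we need it for every stepsize.

\section{Proofs for the Cross-entropy Loss}

\subsection{Notation}

For $j\ne y_i$ let $z_{ij}(W)=f(x_i;W)_{y_i}-f(x_i;W)_j$. Sums over $ij$ range over these pairs. Put
\[
F_i=\sum_{j\ne y_i}e^{-z_{ij}}=e^{\ell_i}-1,\qquad
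G_i=\frac{F_i}{1+F_i}=1-e^{-\ell_i}\le\ell_i,\qquad
G=\frac1n\sum_iG_i .
\]
If $i$ occurs $b_i^t$ times in $\mathcal B_t$, the update is
\begin{equation}\label{eq:update}
W_{t+1}-W_t=\sum_{ij}\omega_{ij}^t\nabla z_{ij}(W_t),\qquad
\omega_{ij}^t=\frac{\eta b_i^t}{b}\,\frac{e^{-z_{ij}(W_t)}}{1+F_i(W_t)} .
\end{equation}
The \emph{mass} of the step is $\omega_t=\sum_{ij}\omega^t_{ij}=\frac\eta b\sum_{i\in\mathcal B_t}G_i(W_t)\le\eta$. We write
\[
A_t=\sum_{u<t}\omega_u,\qquad
Q_t=\sum_{u<t}\frac\eta b\sum_{i\in\mathcal B_u}F_i(W_0),\qquad
D_t=D(W_t),
\]
and $\E_t$ for expectation given the first $t$ batches. Note that the clock $Q_t$ evaluates every sample at the initial point.

Fix $t$ and let $R=\ln(1+Q_t)$ and $\pi^u_{ij}=(\eta b_i^u/b)e^{-z_{ij}(W_0)-R}$. Then \eqref{eq:update} gives
\begin{equation}\label{eq:pi}
\omega^u_{ij}\le\pi^u_{ij}\exp\big(R-z_{ij}(W_u)+z_{ij}(W_0)\big),
\qquad
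\sum_{u<t}\sum_{ij}\pi^u_{ij}=\frac{Q_t}{1+Q_t}\le1 .
\end{equation}

We prove the preparatory lemmas for both models at once, from the following properties. There are a unit vector $U_*$, fixed vectors $\xi_{ij}$, and numbers $r\ge0$, $\mu\in(0,1]$, $\gb>0$, $\beta\ge1$ such that:
\begin{itemize}
\item[(P1)] $\|\nabla z_{ij}\|\le\sqrt2$ and $\|\nabla z_{ij}-\xi_{ij}\|\le r$ everywhere.
\item[(P2)] $\|\xi_{ij}\|\le\sqrt2\mu$ and $\ip{\xi_{ij}}{U_*}\ge\mu\gamma\ge\gb+\sqrt2\,r$.
\item[(P3)] Along any line with unit direction, $\ell_i'$ is locally Lipschitz and $\ell_i''\le2\beta\ell_i$ almost everywhere.
\item[(P4)] $\Lt\le1/n$, and $\lambda:=\eta\Lt$ satisfies $\sqrt2\,n\lambda\le1$ and $16\beta\lambda\big(1+\frac{2n}{b\gb^2}\big)\le1$.
\end{itemize}
For linear predictors take $\xi_{ij}=x_i(e_{y_i}-e_j)^\top$, $U_*=W_*$, $r=0$, $\mu=\beta=1$ and $\gb=\gamma$. Properties (P1), (P2) and (P4) are immediate. For (P3), $\ell_i''$ is the variance of the logit derivatives under the softmax probabilities $(p_j)$. It is therefore at most $\sum_{j\ne y_i}p_j(z_{ij}')^2\le2G_i$. Networks are treated in Appendix~\ref{app:nn}. Throughout,
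\[
\nu=\frac{\lambda\gb^2}{10},\qquad k_0=1+\frac{2r}{\gb},\qquad \Gamma=\frac{2(1+k_0)e^{k_0}}{\gb}.
\]

\subsection{Preparatory Lemmas}

We first record the self-bounding estimates, most of which appear in \citet{E26a}. By (P1) and (P2), $\ip{\nabla z_{ij}}{U_*}\ge\gb$. Hence $\gb\le\sqrt2$ and $\|\nabla L\|\ge\gb G$. Also $\|\nabla\ell_i\|\le\sqrt2G_i$. Since the indices in a batch are independent and $\sum_iG_i^2\le n^2G^2$,
\begin{equation}\label{eq:second}
\E_t\|g_t\|^2\le\|\nabla L(W_t)\|^2+\frac{2n}{b}G(W_t)^2\le\Big(1+\frac{2n}{b\gb^2}\Big)\|\nabla L(W_t)\|^2 .
\end{equation}
The function $\ln L$ is $\sqrt2$-Lipschitz, and $(\ln L)''\le L''/L\le2\beta$ along lines. Thus
\begin{equation}\label{eq:logL}
\ln L(W+\Delta)-\ln L(W)\le
\min\Big\{\sqrt2\|\Delta\|,\ \frac{\ip{\nabla L(W)}{\Delta}}{L(W)}+\beta\|\Delta\|^2\Big\}.
\end{equation}
At an iterate $W_t\in\St$ we have $\ell_i\le nL\le1$, and so
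\begin{equation}\label{eq:inS}
G_i\ge\ell_i/2,\qquad F_i\le2\ell_i,\qquad \omega_t\le n\lambda\le1/\sqrt2 .
\end{equation}

The first lemma says that inside $\St$ the depth dominates a walk with positive drift and bounded increments.

\begin{lemma}[One step]\label{lem:step}
If $W_t\in\St$, there is a random variable $Y\le D_{t+1}-D_t$ with $|Y|\le\sqrt2$ and $\E_te^{-Y}\le1-2\nu$.
\end{lemma}

\begin{proof}
Let $v=g_t/L(W_t)$ and $\bar v=\E_tv$. The estimates above give $\gb/2\le\|\bar v\|\le\sqrt2$ and $\lambda\|v\|\le\sqrt2n\lambda\le1$. Define
\[
Y=\max\big\{\lambda\ip{\bar v}{v}-\beta\lambda^2\|v\|^2,\ -\sqrt2\lambda\|v\|\big\}.
\]
From $e^x\ge1+x$ we get $D_{t+1}-D_t\ge D_t\big(\ln L(W_t)-\ln L(W_{t+1})\big)$. The step is $\Delta=-\lambda v/D_t$, and $D_t\ge1$. Hence \eqref{eq:logL} gives $D_{t+1}-D_t\ge Y$. Moreover $|Y|\le\sqrt2\lambda\|v\|\le\sqrt2$.

By \eqref{eq:second} and (P4), $\beta\lambda\E_t\|v\|^2\le\|\bar v\|^2/16$. Therefore $\E_tY\ge\frac{15}{16}\lambda\|\bar v\|^2$ and $\E_tY^2\le\frac18\lambda\|\bar v\|^2$. Since $e^{-y}\le1-y+y^2$ for $|y|\le\sqrt2$,
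\[
\E_te^{-Y}\le1-\tfrac{13}{16}\lambda\|\bar v\|^2\le1-\tfrac{13}{64}\lambda\gb^2\le1-2\nu.\qedhere
\]
\end{proof}

\begin{lemma}[Slow exits are unlikely]\label{lem:exit}
Let $W_0\in\St$ have depth $D$, and let $\epsilon=\gb^2/100$. Then
\[
\E\big[\exp(\nu\sigma+\epsilon DQ_\sigma)\,\mathbf 1_{\{\sigma<\infty\}}\big]\le e^{1-D}.
\]
In particular, if $1+Q_\sigma\ge H$ for every batch sequence that exits, then $p(W_0)\le\exp(1-\max\{D,\epsilon DH\})$.
\end{lemma}

\begin{proof}
Let $t<\sigma$ and $\zeta=D(Q_{t+1}-Q_t)$. By \eqref{eq:inS} at $W_0$, we have $0\le\zeta\le2n\lambda\le\sqrt2$ and $\E_t\zeta\le2\lambda$. Take $Y$ from Lemma~\ref{lem:step}. Since $\epsilon\zeta\le0.03$,
\[
e^{-Y+\epsilon\zeta}\le e^{-Y}+e^{\sqrt2}(e^{\epsilon\zeta}-1)\le e^{-Y}+5\epsilon\zeta .
\]
The conditional mean of the right side is at most $1-2\nu+10\epsilon\lambda=1-\nu$. So the process $\exp(-D_t+\epsilon DQ_t+\nu t)$, stopped at $\sigma$, is a nonnegative supermartingale. It starts at $e^{-D}$, and $D_\sigma<1$ whenever $\sigma<\infty$. Fatou's lemma gives the first claim. The second follows from $D+\epsilon DQ_\sigma\ge\max\{D,\epsilon D(1+Q_\sigma)\}$.
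\end{proof}

We turn to the deterministic half. Suppose that nonnegative weights satisfy $\sum\omega_{ij}\le1$ and $\omega_{ij}\le\pi_{ij}e^{\ip{\xi_{ij}}{U}}$ for some vector $U$. Then $\|\sum\omega_{ij}\xi_{ij}\|^2\le2\sum\omega_{ij}$. Using $e^x(1-x)\le1$, we obtain
\begin{equation}\label{eq:fejer}
\Big\|U-\sum_{ij}\omega_{ij}\xi_{ij}\Big\|^2
\le\|U\|^2+2\sum_{ij}\omega_{ij}\big(1-\ip{\xi_{ij}}{U}\big)
\le\|U\|^2+2\sum_{ij}\pi_{ij}.
\end{equation}
Applied from time $0$, this inequality would give the power $\sqrt2/\gamma-1$. The sharp power $\rho$ comes from applying it only after the trajectory has left a certain cone.

\begin{lemma}[Slow forgetting]\label{lem:cone}
Let $W_0\in\St$, and fix any batch sequence and any integer $1\le t\le\sigma$. With $R=\ln(1+Q_t)$ and $E=2\sqrt2\,rA_t$,
\[
L(W_t)\le\exp\big(\rho R+(1+\rho)E+4\big)L(W_0).
\]
\end{lemma}

\begin{proof}
\textbf{Reduction.} Let $Z_u=\sum_{u'<u}\sum_{ij}\omega^{u'}_{ij}\xi_{ij}$, which equals $W_u-W_0$ for linear predictors. For $u\le t$, (P1) gives $\|W_u-W_0\|\le\sqrt2A_t$ and $\|W_u-W_0-Z_u\|\le rA_t$. Integrating $\nabla z_{ij}$ along the segment from $W_0$ to $W_u$, we get
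\begin{equation}\label{eq:lin}
\big|z_{ij}(W_u)-z_{ij}(W_0)-\ip{\xi_{ij}}{Z_u}\big|\le E .
\end{equation}
Put $R'=R+E$. It suffices to prove that
\begin{equation}\label{eq:goal}
-\ip{\xi_{ij}}{Z_t}\le\rho R'+4\qquad\text{for all }ij .
\end{equation}
Indeed, every margin then drops by at most $\rho R'+E+4$, and $\ln(1+aF)\le a\ln(1+F)$ for $a\ge1$.

\textbf{Two cones.} Let $\theta=\arcsin(\gamma/\sqrt2)$ and
\[
\mathcal K=\{Z:\ip{Z}{U_*}\ge\|Z\|\sin\theta\},\qquad
\mathcal C=\{U:\ip{U}{U_*}\ge\|U\|\cos\theta\}.
\]
These are convex cones around $U_*$ with half-angles $\pi/2-\theta$ and $\theta$. So $\ip ZU\ge0$ for $Z\in\mathcal K$ and $U\in\mathcal C$. By (P2), $\mathcal K$ contains every $\xi_{ij}$ and hence every $Z_u$. If $\gamma\ge1$, then $\mathcal K\subseteq\mathcal C$ and \eqref{eq:goal} follows. Assume from now on that $\gamma<1$, so that $1+\rho=\cot\theta$.

Let $P=R'U_*/(\mu\gamma)$. By (P2), $\ip{\xi_{ij}}{P}\ge R'$. Hence, for any $Z$,
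\begin{equation}\label{eq:norm}
-\ip{\xi_{ij}}{Z}\le\sqrt2\mu\|P-Z\|-R',
\qquad\text{while}\qquad
\sqrt2\mu\|P\|\cos\theta-R'=\rho R' .
\end{equation}
Suppose that $Z\in\mathcal K$ and that $U=P-Z$ lies on the boundary of $\mathcal C$, meaning $\ip U{U_*}=\|U\|\cos\theta$. Then $\|U\|^2=\ip PU-\ip ZU\le\|P\|\|U\|\cos\theta$, so
\begin{equation}\label{eq:bdry}
\|P-Z\|\le\|P\|\cos\theta .
\end{equation}
Write $U_u=P-Z_u$, and note that $U_0\in\mathcal C$.

\textbf{Case $U_t\in\mathcal C$.} We may assume $Z_t\neq0$, and then $\ip{Z_t}{U_*}>0$. So $P-sZ_t$ lies on the boundary of $\mathcal C$ for some $s\ge1$. By \eqref{eq:norm} and \eqref{eq:bdry}, $-s\ip{\xi_{ij}}{Z_t}\le\rho R'$. This implies \eqref{eq:goal}.

\textbf{Case $U_t\notin\mathcal C$.} Let $u_0\le t$ be the first index with $U_{u_0}\notin\mathcal C$. The segment from $U_{u_0-1}$ to $U_{u_0}$ has length at most $\sqrt2$. It meets the boundary of $\mathcal C$ at a point $P-Z$ with $Z\in\mathcal K$. By \eqref{eq:bdry}, $\|U_{u_0}\|\le\|P\|\cos\theta+\sqrt2$.

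For $u<t$ we have $\omega_u\le1$ by \eqref{eq:inS}. Also, by \eqref{eq:pi} and \eqref{eq:lin},
\[
\omega^u_{ij}\le\pi^u_{ij}e^{R'-\ip{\xi_{ij}}{Z_u}}\le\pi^u_{ij}e^{\ip{\xi_{ij}}{U_u}} .
\]
Summing \eqref{eq:fejer} over $u_0\le u<t$ gives $\|U_t\|^2\le\|U_{u_0}\|^2+2$. Hence $\|U_t\|\le\|P\|\cos\theta+2\sqrt2$, and \eqref{eq:norm} gives \eqref{eq:goal}.
\end{proof}

The next lemma bounds the total mass. It requires neither convexity nor stability. The idea is that a long displacement can grow only while it turns toward $U_*$, and it can turn only by a bounded amount.

\begin{lemma}[Displacement]\label{lem:disp}
Fix any $W_0$, any batch sequence and any $t$. Let $R=\ln(1+Q_t)$ and $\bar\omega\ge\max\{1,\omega_0,\dots,\omega_{t-1}\}$. Then
\[
\|W_t-W_0\|\le\Gamma(R+8\bar\omega)
\qquad\text{and}\qquad
\gb A_t\le\|W_t-W_0\| .
\]
\end{lemma}

\begin{proof}
Let $V_u=W_u-W_0$. By \eqref{eq:update}, $\ip{V_u}{U_*}\ge\gb A_u\ge0$. This proves the second claim.

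For $V\ne0$ write $\hat V=V/\|V\|$, $\cos\vartheta=\ip{\hat V}{U_*}$ and $U_\perp=U_*-\hat V\cos\vartheta$, so that $\|U_\perp\|=\sin\vartheta$. Consider the potential $\psi(V)=\ln\|V\|-k_0\cos\vartheta$. Differentiation gives
\begin{align*}
\|V\|\,\nabla\psi&=\hat V-k_0U_\perp,\\
\|V\|^2\,\nabla^2\psi&=I-2\hat V\hat V^\top+k_0\big(U_\perp\hat V^\top+\hat VU_\perp^\top+(I-\hat V\hat V^\top)\cos\vartheta\big).
\end{align*}
Hence $\|\nabla\psi\|\le(1+k_0)/\|V\|$ and $\|\nabla^2\psi\|_{\rm op}\le2(1+k_0)/\|V\|^2$. Set
\[
\varrho=\frac{(1+k_0)(R+8\bar\omega)}{\gb}\ \ge\ 4\sqrt2(1+k_0)\bar\omega\ \ge\ 8\sqrt2\,\bar\omega .
\]

Consider $u<t$ such that $V=V_u$ has $\|V\|\ge\varrho$. The step has length at most $\sqrt2\omega_u\le\varrho/8$, so the norm stays above $\|V\|/2$ along it. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\psi(V_{u+1})-\psi(V_u)\le\sum_{ij}\omega^u_{ij}
\Big[\ip{\nabla\psi(V)}{\nabla z_{ij}(W_u)}+\frac{8(1+k_0)\bar\omega}{\|V\|^2}\Big].
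\end{equation}
By the lower bound on $\varrho$, every bracket is at most $\frac14+\frac18=\frac38$.

Call the pair $ij$ \emph{active} at time $u$ if $z_{ij}(W_u)-z_{ij}(W_0)\le R$. For an active pair, (P1) gives $\ip{\xi_{ij}}{\hat V}\le r+R/\|V\|$. Using (P1), (P2) and $0\le\cos\vartheta\le1$, we get
\begin{align*}
\ip{\nabla z_{ij}}{\hat V}&\le2r+R/\|V\|,\\
\ip{\nabla z_{ij}}{U_\perp}&\ge\gb+\sqrt2\,r-\big(r+R/\|V\|\big)\cos\vartheta-r\sin\vartheta\ \ge\ \gb-R/\|V\| .
\end{align*}
Since $2r-k_0\gb=-\gb$, the bracket of an active pair is at most
\[
\frac1{\|V\|}\Big(-\gb+\frac{(1+k_0)(R+8\bar\omega)}{\|V\|}\Big)\le0 .
\]
By \eqref{eq:pi}, the inactive pairs have total mass at most $1$ over all $u<t$.

If $\|V_t\|<\varrho$, the first claim holds. Otherwise let $u_0\ge1$ be the least index with $\|V_u\|\ge\varrho$ for all $u\in[u_0,t]$. Then $\|V_{u_0}\|\le\frac98\varrho$. Summing \eqref{eq:taylor} gives $\psi(V_t)\le\psi(V_{u_0})+\frac38$. Therefore
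\[
\|V_t\|\le\tfrac98e^{3/8}e^{k_0}\varrho\le2e^{k_0}\varrho=\Gamma(R+8\bar\omega).\qedhere
\]
\end{proof}

The last lemma handles both phases with one supermartingale. Inside $\St$ the depth grows. Outside $\St$ the mass grows, and Lemma~\ref{lem:disp} limits the mass.

\begin{lemma}[Global depth bound]\label{lem:global}
Fix any $W_0$ and $\delta\in(0,1)$, and let
\[
J_t=\gb\,\Gamma\Big(\ln\big(1+\eta t\max_iF_i(W_0)\big)+8\max\{1,\eta\}\Big).
\]
With probability at least $1-\delta$, for all $t\ge0$,
\[
\max\{1,D_t\}\ge\nu t-J_t-\ln(1/\delta).
\]
\end{lemma}

\begin{proof}
We show that $S_t=\exp(\nu t-\max\{1,D_t\}-\gb^2A_t)$ is a supermartingale. If $W_t\in\St$, the inequality $\E_tS_{t+1}\le S_t$ follows from Lemma~\ref{lem:step}.

If $W_t\notin\St$, then $\max\{1,D_t\}=1$ cannot decrease, so it suffices to show that $\E_te^{-\gb^2\omega_t}\le e^{-\nu}$. Let
\[
\zeta=\frac1b\sum_{i\in\mathcal B_t}\min\Big\{1,\frac{2G_i(W_t)}{n\Lt}\Big\}\in[0,1].
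\]
We claim that $\E_t\zeta\ge1/n$. This is clear if some $G_i\ge n\Lt/2$. Otherwise every $G_i<1/2$, so $\ell_i\le2G_i$ and $\E_t\zeta\ge L(W_t)/(n\Lt)\ge1/n$. Next, $\gb^2\omega_t\ge\gb^2n\lambda\zeta/2=5n\nu\zeta$, and $5n\nu\le1$ by (P4). Since $e^{-x}\le1-x/2$ on $[0,1]$, we obtain $\E_te^{-\gb^2\omega_t}\le1-5\nu/2\le e^{-\nu}$.

As $S_0\le1$, the maximal inequality for nonnegative supermartingales gives $\sup_tS_t\le1/\delta$ with probability at least $1-\delta$. Finally, $\gb^2A_t\le J_t$ by Lemma~\ref{lem:disp} with $\bar\omega=\max\{1,\eta\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
If $\gamma\ge1$, every $\xi_{ij}$ is within angle $\pi/4$ of $W_*$, so these vectors have pairwise nonnegative inner products. By \eqref{eq:update} no margin ever decreases, and $p(W_0)=0$.

Let $\gamma<1$. Since $r=0$, Lemma~\ref{lem:cone} gives $L(W_t)\le e^4(1+Q_t)^\rho L(W_0)$ for $t\le\sigma$. By \eqref{eq:inS}, $Q_t\le2n\lambda t/D\le\sqrt2\,t/D$. This proves the first part.

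If $\sigma<\infty$, then $L(W_\sigma)>DL(W_0)$, so $1+Q_\sigma\ge(D/e^4)^{1/\rho}$. Lemma~\ref{lem:exit} with $H=(D/e^4)^{1/\rho}$ proves the second part.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{Proof Roadmap.} Repeating one sample until its margin reaches a target is almost a projection onto a half-space. We build a dataset on which successive projections nearly attain the bound of Lemma~\ref{lem:cone}. We then count the steps that SGD needs to carry them out.

\begin{proof}
\textbf{The dataset $X_n$.} For $K=d=2$, identify $v\in\R^2$ isometrically with the matrix $v(e_1-e_2)^\top/\sqrt2$. Any $\xi\in\R^2$ with $\|\xi\|\le\sqrt2$ is then the margin vector of the sample $(\xi/\sqrt2,1)$, and also of the sample $(-\xi/\sqrt2,2)$. We write $z_k=\ip{\xi_k}{W}$.

Let $n\ge2$ and $N=n-1$. Put $\theta=\arcsin(\gamma/\sqrt2)<\pi/4$, $\varphi=\pi/2-2\theta$, $\theta_k=\theta+k\varphi/N$ and $\mathbf e(\vartheta)=(\cos\vartheta,\sin\vartheta)$. Define
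\[
\xi_k=\gamma\,(1,-\cot\theta_k)\quad(0\le k<N),\qquad
\xi_N=\sqrt2\,\mathbf e(\theta_N)=\big(\gamma,\sqrt{2-\gamma^2}\big).
\]
All norms lie in $[\gamma,\sqrt2]$. All first coordinates equal $\gamma$, and second coordinates of both signs occur. So the maximal margin is $\gamma$, $\Wh=(1/\gamma,0)$, and $\ip{\xi_k}{\Wh}=1$ for all $k$.

For $k<N$ let $\Pi_k$ be the projection onto $\{U:\ip{\xi_k}{U}\le0\}$. We have
\[
\ip{\xi_k}{\mathbf e(\vartheta)}=\gamma\,\frac{\sin(\theta_k-\vartheta)}{\sin\theta_k},
\]
which vanishes at $\vartheta=\theta_k$ and is positive for $0\le\vartheta<\theta_k$. For such $\vartheta$, therefore, $\Pi_k\mathbf e(\vartheta)=\cos(\theta_k-\vartheta)\,\mathbf e(\theta_k)$. It follows that for every $R>0$,
\begin{equation}\label{eq:zeno}
\ip{\xi_N}{\Pi_{N-1}\cdots\Pi_0(R\Wh)}=(1+\rho_n)R,
\qquad 1+\rho_n:=\cot\theta\,\cos^N(\varphi/N).
\end{equation}
By concavity of $\ln\cos$, we have $\cos^N(\varphi/N)\ge\cos\varphi=\sin2\theta$, and so $\rho_n\ge1-\gamma^2>0$. Also $\cos^N(\varphi/N)\ge1-\varphi^2/(2N)$ and $\cot\theta=1+\rho$. Hence
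\begin{equation}\label{eq:rhon}
1/\rho_n\le1/\rho+C_\gamma/n .
\end{equation}

\textbf{The batch sequence.} Take $n=\lceil\ln D\rceil+1$ and $W_0=h\Wh$, where $\ln(1+e^{-h})=\Lt/D$. This point has depth $D$, and $\Lt/D\le e^{-h}\le2\Lt/D$. Define $R$ by $\rho_nR=\ln(nD)+2$.

In stage $k=0,\dots,N-1$, use batches that consist only of sample $k$, for as long as $z_k<h+R$. Stop at once if the iterate leaves $\St$. We show that it does.

Suppose not, and follow $U=(h+R)\Wh-W$, which starts at $R\Wh$. Stage $k$ moves $U$ in the direction $-\xi_k$ until $\ip{\xi_k}{U}\le0$. The outcome differs from $\Pi_kU$ by at most the length of the last step. By \eqref{eq:inS} that step raises $z_k$ by at most $2$, so it starts from $z_k\ge h-2$. Its length is therefore at most
\[
\sqrt2\,\eta e^{2-h}\le\frac{2\sqrt2e^2\lambda}{D}\le\frac{15}{nD}.
\]
Projections are nonexpansive, so the total error after all stages is at most $15/D$. By \eqref{eq:zeno} and $D\ge22$, the final margin of sample $N$ satisfies
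\[
z_N\le h-\rho_nR+15\sqrt2/D\le h-\ln(nD)-1 .
\]
Thus $\ell_N\ge\ln(1+en\Lt)>n\Lt$, because $n\Lt\le1$. So $L>\Lt$, a contradiction.

\textbf{Its length.} A step on sample $k$ raises $z_k$ by $\eta\|\xi_k\|^2/(1+e^{z_k})$. By convexity,
\begin{equation}\label{eq:clock}
\text{each such step raises }e^{z_k}+z_k\text{ by at least }\eta\gamma^2 .
\end{equation}
This quantity is at least $-1$ in $\St$. Before the last step of a stage it is at most $2e^{h+R}-1$. So a stage has at most
\[
1+\frac{2e^{h+R}}{\eta\gamma^2}\le1+\frac{2De^R}{\lambda\gamma^2}
\]
steps. For $\eta\ge1$, \eqref{eq:S} gives $\lambda\ge\gamma^2/(48n)$. By \eqref{eq:rhon} and $n\ge\ln D$, we have $e^R\le C_\gamma(nD)^{1/\rho}$. The whole sequence thus has at most $C_\gamma n^{1+\chi}D^\chi$ steps. It is deterministic, and each of its batches has probability $n^{-b}$. Hence
\[
\ln\frac1{p(W_0)}\le C_\gamma\,b\,n^{1+\chi}D^\chi\ln n\le C_\gamma\,b\,D^\chi(\ln D)^{\chi+2}.\qedhere
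\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:instance}}

\noindent\textbf{Proof Roadmap.} We reduce the exit probability to the shortest exit time, and locate $W_t$ up to an error $o(\ln t)$. We then convert destabilizing paths into batch sequences, and batch sequences into destabilizing paths.

\begin{proof}
Write $z_i=\ip{\xi_i}{W}$. For $W\in\St$, let $s(W)\in\mathbb N\cup\{\infty\}$ be the least exit time over all batch sequences started at $W$. Lemma~\ref{lem:exit} gives $p(W)\le e^{-\nu s(W)}$. If $s(W)$ is finite, a shortest sequence has probability at least $n^{-b\,s(W)}$. So
\begin{equation}\label{eq:ps}
\nu\,s(W)\le\ln\frac1{p(W)}\le b\,s(W)\ln n
\end{equation}
when $s(W)$ is finite, and $p(W)=0$ otherwise.

\textbf{Location of the iterates.} By Lemma~\ref{lem:global}, almost surely $D_t\ge\nu t/2$ for all large $t$. For such $t$ we have $W_t\in\St$, and by \eqref{eq:inS} we have $z_i(W_t)\ge\ln t-C$ for all $i$ and some constant $C$.

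Let $U_t=\Wh\ln t-W_t$. Then $\ip{\xi_i}{U_t}\ge\ln t-z_i(W_t)$, so \eqref{eq:fejer} applies with $\pi_i=\eta b_i^t/(bt)$. With $\epsilon_t=\ln(1+1/t)$, it gives $\|U_{t+1}-\epsilon_t\Wh\|^2\le\|U_t\|^2+2\eta/t$. Hence
\[
\|U_{t+1}\|^2\le\|U_t\|^2+\frac{2\eta}t+2\epsilon_t\ip{\Wh}{U_{t+1}} .
\]
By optimality of $\Wh$, every $W$ whose margins are all at least $1$ satisfies $\ip{\Wh}{W}\ge\|\Wh\|^2$. Applied to $W_{t+1}/(\ln(t+1)-C)$, this gives $\ip{\Wh}{U_{t+1}}\le C\|\Wh\|^2$. Summing over $t$ yields $\|U_t\|^2=\mathcal O(\ln t)$.

Thus, with $h=\ln t$, we have $W_t=h\Wh+o(h)$. Since $\min_i\ip{\xi_i}{\Wh}=1$, it follows that $D_t=t^{1+o(1)}$. By \eqref{eq:ps}, part 1 reduces to a deterministic claim: if $W=h\Wh+o(h)$ as $h\to\infty$, then $(\ln s(W))/h\to\chi(X)$.

\textbf{From paths to batches.} Fix a destabilizing path $V_0,\dots,V_N$ of level $q$. Its first push shows that $q>1$. Start from $W$. In stage $k$, use batches that consist only of $i_k$, until $z_{i_k}\ge h\ip{\xi_{i_k}}{V_k}$.

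The stage moves the iterate along $\xi_{i_k}$ and overshoots its target margin by at most $2\eta$. By induction it ends at $hV_k+o(h)$. By \eqref{eq:clock}, which holds for any binary dataset, it takes at most $1+(e^{qh}+\mathcal O(h))/(\eta\gamma^2)$ steps. After stage $N$ some margin is $-\Omega(h)$, so for large $h$ an exit has occurred. Hence $s(W)=\mathcal O(e^{qh})$, and $\limsup(\ln s(W))/h\le\chi(X)$.

\textbf{From batches to paths.} Suppose that $s(W)\le e^{qh}$ along a subsequence, and take a shortest exit sequence. Split each of its updates \eqref{eq:update} into successive pushes $\omega^u_i\xi_i$ with $\omega_i^u>0$. By \eqref{eq:inS}, the intermediate points lie within distance $1$ of the iterate at which the update began.

Delete every push whose sample had margin above $qh$ at the beginning of its update. The deleted pushes have total mass at most $s(W)\eta e^{-qh}\le\eta$. Divide the remaining pushes by $h$ and apply them starting from $\Wh$. The resulting path is uniformly within $o(1)$ of the true trajectory divided by $h$. So it has level $q+o(1)$. At the exit, some $j$ has $e^{-z_j}\ge\ell_j>\Lt$. The endpoint $V$ of the path therefore satisfies $\ip{\xi_j}{V}\le o(1)$.

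Now fix $\varepsilon>0$ and lengthen every push by the factor $1+\varepsilon$. This replaces each point $V$ of the path by $V'=(1+\varepsilon)V-\varepsilon\Wh$, and
\[
\ip{\xi_i}{V'}\le(1+\varepsilon)\ip{\xi_i}{V}-\varepsilon\qquad\text{for all }i.
\]
For large $h$ the new path is destabilizing and has level $(1+\varepsilon)q$. Letting $\varepsilon\to0$ gives $\chi(X)\le q$. Hence $\liminf(\ln s(W))/h\ge\chi(X)$, which completes part 1.

\textbf{Parts 2 and 3.} If $\ip{\xi_i}{\xi_j}<0$, one long push along $\xi_i$ is destabilizing. If there is no such pair, pushes never decrease a margin. This proves part 2.

Part 1 and Theorem~\ref{thm:upper} give $\chi(X)\ge\chi$. For the dataset $X_n$ of Appendix~\ref{app:lower} and $q>1$, consider
\[
V_k=q\Wh-\Pi_{k-1}\cdots\Pi_0\big((q-1)\Wh\big),\qquad 0\le k\le N.
\]
Each projection $\Pi_{k-1}$ subtracts a positive multiple of $\xi_{k-1}$ and lands on $\xi_{k-1}^\perp$. So this is a path of level $q$. By \eqref{eq:zeno}, $\ip{\xi_N}{V_N}=1-(q-1)\rho_n$. Hence $\chi(X_n)\le1+1/\rho_n$, and \eqref{eq:rhon} finishes the proof.
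\end{proof}

\subsection{Proof of Corollary~\ref{cor:level}}

\begin{proof}
By Lemma~\ref{lem:global}, $\tau_D$ is almost surely finite. By the strong Markov property, an exit after $\tau_D$ has probability $\E\,p(W_{\tau_D})$. Under the stated condition on $D$, Theorem~\ref{thm:upper} bounds this by $e^{1-\Lambda}=\delta$.

For the converse, choose $n$ with $\chi(X_n)<\chi+\varepsilon/2$. Since $D_t=t^{1+o(1)}$, almost surely $\tau_D=D^{1+o(1)}$ as $D\to\infty$. By Theorem~\ref{thm:instance}, for large $D$ we have $p(W_{\tau_D})\ge\exp(-D^{\chi+\varepsilon/2})$ with probability at least $1/2$. Taking expectations proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}

\begin{proof}
We argue from (P1)--(P4), for any $c\le\gb/(640M\Gamma)$. For linear predictors $\Gamma=4e/\gamma$, so this range contains the stated one.

For large $T$ we have $\eta\ge1$ and $\Lt=1/(\eta M)$. Then $\nu=\gb^2/(10M)$ does not depend on $T$, and
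\[
J_T=8\gb\,\Gamma cT+\mathcal O(\ln T)\le\frac{\nu T}8+\mathcal O(\ln T)\le\frac{\nu T}4 .
\]
Apply Lemma~\ref{lem:global} with $\delta=e^{-\nu T/4}$. With probability at least $1-\delta$, we have $\max\{1,D_T\}\ge\nu T/2>1$. On this event,
\[
L(W_T)\le\frac{2\Lt}{\nu T}=\frac{20}{\gb^2cT^2}.
\]
The loss is $\sqrt2$-Lipschitz, so Lemma~\ref{lem:disp} gives $L(W_T)=\mathcal O(T)$ for every batch sequence. The failure event therefore contributes $\mathcal O(Te^{-\nu T/4})$ to the expectation. This is at most $1/(\gb^2cT^2)$ for large $T$.
\end{proof}

\section{Proofs for Two-Layer Neural Networks}\label{app:nn}

\subsection{Preparatory Lemma}

We use the coordinates $\Theta=W/\sqrt m$. Since $\nabla_\Theta=\sqrt m\,\nabla_W$, SGD on $W$ with stepsize $m\eta$ is SGD on $\Theta$ with stepsize $\eta$. The lemmas above are applied to the iterates $\Theta_t$.

\begin{lemma}\label{lem:nn}
Under Assumptions~\ref{as:sep} and~\ref{as:act}, properties (P1)--(P4) hold with
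\[
\mu=\frac{1+\alpha}2,\qquad r=\frac{1-\alpha}{\sqrt2},\qquad \gb=\gt,\qquad \beta=1+\tilde\beta .
\]
In particular, $k_0$ and $\Gamma$ take the values given in Section~\ref{sec:nn}.
\end{lemma}

\begin{proof}
The $l$-th block of $\nabla z_{ij}$ is $\frac{a_l}{\sqrt m}x_i(s\,e_{y_i}-s'e_j)^\top$, where $s,s'\in[\alpha,1]$ are values of $\phi'$. Let $\xi_{ij}$ be the same vector with every slope replaced by $\mu$. Let $U_*=(a_lW_*/\sqrt m)_{l\le m}$, which is a unit vector.

Each slope is at most $1$ and is within $(1-\alpha)/2$ of $\mu$. This gives (P1). Next, $\|\xi_{ij}\|\le\sqrt2\mu$ and
\[
\ip{\xi_{ij}}{U_*}\ge\mu\gamma\ge\alpha\gamma=\gt+\sqrt2\,r,
\]
which is (P2).

Along a line with unit direction $\Delta$, the derivative of the $k$-th logit is Lipschitz with constant at most $\tilde\beta\sum_l(x_i^\top\Delta^{(l)}e_k)^2\le\tilde\beta$. So $|z_{ij}''|\le2\tilde\beta$ almost everywhere. With $(p_j)$ the softmax probabilities, almost everywhere
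\[
\ell_i''\le\sum_{j\ne y_i}p_j\big((z_{ij}')^2+|z_{ij}''|\big)\le2(1+\tilde\beta)G_i .
\]
This is (P3). Property (P4) follows from the definition of $\Lt$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nn}}

\begin{proof}
Fix a batch sequence with $\sigma<\infty$, and let $R=\ln(1+Q_\sigma)$. By \eqref{eq:inS}, Lemma~\ref{lem:disp} applies at time $\sigma$ with $\bar\omega=1$. It gives
\[
\gt A_\sigma\le\|\Theta_\sigma-\Theta_0\|\le\Gamma(R+8).
\]
Between times $0$ and $\sigma$ the loss grows by a factor greater than $D$. Since $\ln L$ is $\sqrt2$-Lipschitz, $\ln D\le\sqrt2\,\Gamma(R+8)$. Lemma~\ref{lem:cone}, in which $E=2(1-\alpha)A_\sigma$, also gives
\[
\ln D\le\rho R+\frac{2(1+\rho)(1-\alpha)\Gamma}{\gt}(R+8)+4 .
\]
Together these bounds show that $\ln D\le\tilde\rho(R+8)+4$. Equivalently, $1+Q_\sigma\ge e^{-8}(D/e^4)^{1/\tilde\rho}$. Lemma~\ref{lem:exit} with this value of $H$ proves the theorem.
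\end{proof}

\subsection{Proof of Theorem~\ref{thm:nnacc}}

\begin{proof}
The argument in Appendix~\ref{app:acc} uses only (P1)--(P4), the condition $c\le\gb/(640M\Gamma)$, and the identity $\Lt=1/(\eta M)$ for large $\eta$. The first holds with $\gb=\gt$ by Lemma~\ref{lem:nn}, the second is assumed, and the third holds because $l_0$ is fixed.
\end{proof}

\end{document}
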